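# Covert Timing Through $H$ Identical Exponential Queues: Capacity of Order $H^{-2/3}$ for Light-Tailed Renewal Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A message can be hidden in the timings of another user's packets, provided that the timings keep the statistics that a warden expects. Previous work has shown that a linear number of covert bits can be sent in this way through one queue. Here the packets cross $H$ queues in series, each with independent exponential service times of rate $\mu$. The overt traffic is a renewal process of fixed rate $\lambda<\mu$ whose inter-arrival times have a density and finite moments of all orders. Transmitter Alice may only delay packets, she shares an unlimited secret key with receiver Bob, and warden Willie observes her output exactly. We prove that the covert capacity is $\Theta(H^{-2/3})$ nats per packet, with constants that depend only on the inter-arrival density and on $\mu$. The mutual information per packet between the input and the output of the path has the same order. The exponent is the spatial exponent of the Kardar–Parisi–Zhang universality class.

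## I. Introduction

Encryption protects what is said, whereas covert communication conceals that anything is being said at all. On Gaussian channels, only $\mathcal O(\sqrt n)$ bits can be concealed in $n$ channel uses [1]. Packet channels are more favorable, because the overt traffic is already random and a covert transmitter can imitate it.

Soltani, Goeckel, Towsley, and Houmansadr studied this setting for Poisson traffic [2] and then for renewal traffic [3]. In their timing scenario, Alice delays the packets that Jack sends to Steve, Willie tests her output, and Bob reads the timings after one exponential server queue. Building on Anantharam and Verdú [4], they conveyed a number of covert bits linear in the number of packets. Mukherjee and Ulukus [5] placed the warden behind a queue of his own, and the fingerprinting study [6] modeled a network by parallel queues. In these models a flow crosses a single queue on its way to the receiver.

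However, a network path has many hops. The sensitivity of timings to network noise is one of the reasons given in [3] and [7] for inserting packets instead. We ask how much covert timing information survives a long path, and we obtain the following answer.

> For a fixed inter-arrival density with rate $\lambda$ and all moments finite, $H$ exponential servers of rate $\mu>\lambda$ in series, and an unlimited key, the covert capacity lies between $cH^{-2/3}$ and $CH^{-2/3}$ nats per packet for every $H\ge1$.

No smoothness of the density is required. To our knowledge, this order was not known even for Poisson traffic.

The delay of a single packet fluctuates on the scale $\sqrt H$. Bob can nevertheless estimate the release time of packet $n$ to within $\mathcal O(H^{1/3})$, by using the departure time of a *different* packet, about $H\lambda^2/(\mu-\lambda)^2$ places later in the stream. The duration of a run of $H^{2/3}$ packets naturally varies by about $H^{1/3}$, so Alice can hide one bit in a constant number of such runs. This gives the lower bound (Theorem 3).

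The converse (Theorem 4) is the main contribution. It must rule out information carried by finer features of the timings, and fluctuation estimates alone do not do this. We cut the path into two stages and examine the stream between them. The second stage reads this stream only at a sparse set of packets, called *roots*. After suitable conditioning, the first stage fixes it only at another sparse set, called *pins*, and elsewhere imposes only lower bounds. We show that roots seldom lie near pins. As a result, the part of the stream that the second stage reads costs on average a bounded number of nats per $H^{2/3}$ packets.

We use several ideas from last-passage percolation. Its connection with queues in series is classical [8]. Its exponents $1/3$ and $2/3$ were established in [9], [10], and such results were applied to latency in [11]. We use the exit-point method of [12] and the comparison method of [13]. The reversed service times in Lemma 6 come from [10], and the associated paths are competition interfaces [14], [15]. Coalescence estimates of the kind in Lemma 5 appear in [15]–[17]; we prove the version needed for renewal input. Our resampling step is in the spirit of the Gibbs property of [18]. Related results on loss of memory concern entropy increase in queues [19] and the mixing time of the exclusion process [20].

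Section II gives the model and definitions, and Section III recalls the single-hop results. Section IV treats multi-hop channels. Sections V and VI contain the discussion and the conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

We use Scenario 2 of [3], with its queue replaced by $H$ queues.

1. Jack's packets are indexed by the integers. Their inter-arrival times, or *gaps*, are i.i.d. with density $p_0$ on $(0,\infty)$, mean $1/\lambda$, and finite moments of all orders.
2. Packets $n\le0$ pass Alice untouched, packet $0$ at time $0$. She may delay packets $1,\dots,N$, but she cannot insert, drop, or reorder them. Her decisions depend causally on their arrival times, and on the message, the key, and private randomness.
3. Alice releases packet $n$ at time $T_0(n)$. Willie observes $\mathbf A=(A_1,\dots,A_N)$, where $A_n=T_0(n)-T_0(n-1)$. He knows $p_0$ and the code, but not the key.
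4. Packet $n$ leaves the $j$th first-in-first-out server at time
$$T_j(n)=\max\{T_j(n-1),T_{j-1}(n)\}+S_{n,j},\qquad 1\le j\le H.\tag{1}$$
The $S_{n,j}$ are i.i.d. exponential with rate $\mu>\lambda$, independent of the input. The queues are in equilibrium, meaning that we take the minimal solution of (1).
5. Bob observes $\mathbf Y=(T_H(0),\dots,T_H(N))$.

We call $T_j(\cdot)$ *row* $j$ and $T_\cdot(n)$ *column* $n$.

### B. Definitions

A code conveys a message $J$, uniform on $M$ values, using an independent key $K$ of arbitrary size. Let $\mathbb P_0=p_0^{\otimes N}$, and let $\mathbb P_1$ be the law of $\mathbf A$ when Alice uses the code.

**Definition 1** (Covertness). The code is $\epsilon$-*covert* if every test of $\mathbb P_0$ against $\mathbb P_1$ has false alarm and missed detection probabilities satisfying $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$. Equivalently, the total variation distance between the two laws is at most $\epsilon$.

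**Definition 2** (Reliability). The code is $\zeta$-*reliable* if Bob recovers $J$ from $(\mathbf Y,K)$ with probability at least $1-\zeta$.

### C. Metrics

The *covert capacity* $\mathsf C(H)$ is the supremum of $\liminf_N N^{-1}\log M$ over sequences of codes with $\epsilon,\zeta\to0$, where $H$ is fixed and $N\to\infty$. We write $I_N(H)=I(\mathbf A;\mathbf Y)$ when $\mathbf A\sim\mathbb P_0$.

Logarithms are natural. The letters $c,C$ denote positive constants that depend only on $p_0$ and $\mu$ and may change from line to line. A constant $C_q$ may also depend on $q$. Intervals of packet indices are sets of integers.

## III. Single-Hop Channels

We recall two results for $H=1$, both expressed per packet.

**Theorem 1** ([4]). *Without a covertness constraint, the capacity of an exponential server queue at output rate $\lambda$ is $\log(\mu/\lambda)$.*

**Theorem 2** ([3]). *Let $e_\lambda$ be the exponential density of rate $\lambda$. Codewords drawn from $p_0$ achieve every rate below $\log(\mu/\lambda)-\mathcal D(p_0\|e_\lambda)$. If this quantity is positive and $p_0$ satisfies the smoothness conditions of [3], then, for fixed $\epsilon$ and $\zeta$, Alice can send a number of covert bits linear in $N$.*

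By data processing, Theorem 1 gives an upper bound for longer paths, but that bound does not decrease with $H$.

## IV. Multi-Hop Channels

### A. Propagation of Timings

Consider $h$ servers, and put
$$\ell=\lceil h^{2/3}\rceil,\qquad v(\rho)=\frac{\rho^2}{(\mu-\rho)^2}.$$
Let $G(k,n)$ be the largest sum of service times along an up-right lattice path from $(k,1)$ to $(n,h)$. For an input $X=T_0$, iterating (1) gives
$$T_h(n)=\max_{k\le n}\{X(k)+G(k,n)\}.\tag{2}$$
When the input rate is below $\mu$, the maximum is almost surely attained by a unique path. We call its starting index $\xi(n)$ the *root* of $n$. The path is found by following the larger term in (1) backwards. Two such paths merge when they meet, so $\xi$ is nondecreasing.

For $k\le k'\le n\le n'$, a path from $k$ to $n'$ must meet a path from $k'$ to $n$. Exchanging their tails gives
$$G(k,n)+G(k',n')\ge G(k,n')+G(k',n).\tag{3}$$
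Combining (2) and (3), for $n\le n'$ we have
$$\begin{aligned}T_h(n')-T_h(n)&\le G(k,n')-G(k,n)&&\text{if }\xi(n')\le k\le n,\\ T_h(n')-T_h(n)&\ge G(k,n')-G(k,n)&&\text{if }k\le\xi(n).\end{aligned}\tag{4}$$

A superscript $\rho$ refers to the same servers fed by an independent input $X^\rho$, with $X^\rho(0)=0$ and i.i.d. exponential gaps of rate $\rho$. The following facts are known.

**Lemma 1.**

*(a) For $\rho<\mu$, the gaps of $T_h^\rho$ are i.i.d. exponential with rate $\rho$. The $h$ sojourn times of any one packet are i.i.d. exponential with rate $\mu-\rho$* (Burke's theorem; see [10], [21]).

*(b)* $\operatorname{Var}T_h^\lambda(\lfloor hv(\lambda)\rfloor)\le C\ell$ [10].

*(c) For $\rho\in[\lambda/2,(\lambda+\mu)/2]$ and $1\le t\le\sqrt\ell$,*
$$\mathbb P\big(|\xi^\rho(n)-n+hv(\rho)|>t\ell\big)\le Ce^{-ct^3}.\tag{5}$$

The short argument of [12] for (5) is given in the Appendix.

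To pass to other inputs, define
$$\operatorname{osc}(X,B)=\max_{k,k'\in B}|X(k')-X(k)-(k'-k)/\lambda|.$$
Call an input *regular* if it is independent of the service times, has stationary gaps of mean $1/\lambda$, and satisfies $\|\operatorname{osc}(X,[0,\ell])\|_q\le C_q\sqrt\ell$ for every $q$. Jack's traffic is regular by the standard maximal moment inequality for random walks.

**Lemma 2.** *For a regular input, every $q$, and $1\le t\le c\sqrt\ell$,*
$$\mathbb P\big(|\xi(n)-n+hv(\lambda)|>t\ell\big)\le C_qt^{-q}.$$

**Proof.** We may assume $t\ge8$. Put $k_0=n-hv(\lambda)$, and choose $\rho<\lambda$ with $h(v(\lambda)-v(\rho))=t\ell/4$. Then $1/\rho-1/\lambda\ge ct/\sqrt\ell$. By (5), $k=\xi^\rho(n)$ is at most $k_0+t\ell/2$, except with probability $Ce^{-ct^3}$.

Suppose also that $k'=\xi(n)>k_0+t\ell$. Then $[k,k']$ contains a fixed block $[i\ell,(i+1)\ell]$. The optimality of $k$ and $k'$ in (2) implies
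$$X(k')-X(k)\ge X^\rho(k')-X^\rho(k).$$
Thus the centered fluctuations of the two inputs make up a difference of at least $ct(k'-k)/\sqrt\ell$.

For each block, add the oscillations of $X$ and $X^\rho$, each centered at its own rate, and divide by $\sqrt\ell$. This gives a stationary sequence with bounded moments. Its average over the blocks meeting $[k,k']$ is at least $ct$. By the maximal ergodic inequality applied to $q$th powers, this has probability at most $C_qt^{-q}$. The lower tail follows in the same way with $\rho>\lambda$. ∎

**Lemma 3.** *Let the input be Jack's traffic, and let $Z=T_h$.*

*(a) For $1\le t\le c\sqrt\ell$, define $\rho_\pm$ by $h(v(\rho_\pm)-v(\lambda))=\pm3t\ell$, and let $Z^\pm=T_h^{\rho_\pm}$. Except with probability $C_qt^{-q}$, every increment of $Z$ on $[0,\ell]$ is at least the corresponding increment of $Z^+$ and at most that of $Z^-$.*

*(b) For $1\le r\le\ell$ and every $q$, $\|\operatorname{osc}(Z,[0,r])\|_q\le C_q\sqrt r$.*

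*(c) Let $m=\lfloor hv(\lambda)\rfloor$. There are numbers $s_h$ and a constant $\kappa_0$ such that, for all $h$ and $n$,*
$$\mathbb P\big(|T_h(n+m)-T_0(n)-s_h|>\kappa_0\sqrt\ell\big)\le0.01.$$

**Proof.** (a) By (5) and Lemma 2, with the stated probability we have $\xi^{\rho_+}(\ell)\le\xi(0)$ and $\xi(\ell)\le\xi^{\rho_-}(0)$. Apply (4).

(b) The walks $Z^\pm$ have i.i.d. exponential steps with mean $1/\lambda+\mathcal O(t/\sqrt\ell)$. Hence (a) gives
$$\mathbb P\big(\operatorname{osc}(Z,[0,r])>Ct\sqrt r\big)\le C_qt^{-q},\qquad 1\le t\le c\sqrt\ell .$$
At the upper end of this range, the probability is smaller than any inverse power of $h$. Also, (1) gives $0\le Z(n)-Z(n-1)\le A_n+\sum_jS_{n,j}$, so each moment of the oscillation is at most polynomial in $h$. The Cauchy–Schwarz inequality therefore controls the remaining tail.

(c) By stationarity take $n=0$, and let $s_h=\mathbb ET_h^\lambda(m)$. By (2),
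$$|T_h(m)-T_h^\lambda(m)|\le\max_{k\in\{\xi(m),\,\xi^\lambda(m)\}}|X(k)-X^\lambda(k)|.$$
By Lemma 2, both roots are $\mathcal O(\ell)$ in probability. By Kolmogorov's inequality, the right side is $\mathcal O(\sqrt\ell)$ in probability. Lemma 1(b) completes the proof for large $h$. Enlarging $\kappa_0$ covers the finitely many remaining values. ∎

### B. Achievability

**Theorem 3.** *Under the model of Section II, $\mathsf C(H)\ge cH^{-2/3}$ for every $H\ge1$.*

**Proof.**

**Construction:** Take $h=H$. As in [3], Alice has a buffering phase and a transmission phase.

The buffering phase covers $\lceil N^{3/4}\rceil$ packets. Independently with probability $N^{-1/2}$, Alice replaces each of Jack's gaps by its maximum with a fresh sample from $p_0$. This only lengthens gaps, so it is causal. Let $\Delta$ be the resulting lag.

In the transmission phase, she divides the stream into frames of $2b$ gaps, where $b=\Lambda\ell$ and $\Lambda$ is a large integer constant. At least $m$ packets at the end are left outside the frames and are forwarded with lag $\Delta$.

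She encodes the message with a binary code of rate $1/2$ and relative distance exceeding $0.1$, which exists by the Gilbert–Varshamov bound. She adds an independent uniform key bit to each code bit and assigns one resulting bit to each frame. If the bit is $1$, she first reproduces the half of the frame with the longer duration, and then the other half. If it is $0$, she uses the opposite order. (Hiding bits in the order of exchangeable items is a known device; see [22].)

This operation preserves the lag at frame boundaries. It is causal provided that no frame lasts longer than $\Delta$. If one does, Alice abandons the scheme and forwards the packets.

Bob estimates the bit of the frame that starts at packet $n$ from the sign of
$$2T_H(n+m+b)-T_H(n+m)-T_H(n+m+2b).\tag{6}$$
He then removes the key and decodes.

*Analysis:* (*Failure*) The lag $\Delta$ has mean of order $N^{1/4}$ and variance $\mathcal O(N^{1/4})$, so it exceeds $N^{1/8}$ with probability tending to one. Since $b$ is fixed and all moments are finite, the probability that some frame lasts longer than $N^{1/8}$ tends to zero. We may therefore analyze the scheme as if Alice never abandoned it.

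(*Covertness*) Let $F_0$ be the distribution function of $p_0$. The gaps of the first phase are i.i.d. with density $p_0\cdot(1+N^{-1/2}(2F_0-1))$. Their total relative entropy from Jack's law is $\mathcal O(N^{-1/4})$. In the second phase, the key puts the halves in uniformly random order, so the gaps are exactly i.i.d. with density $p_0$. Pinsker's inequality gives $\epsilon\to0$.

(*Reliability*) Bob's error pattern is a function of the released gaps and of randomness independent of them. We may thus compute its law under $\mathbb P_0$, with a vanishing error.

The transmitted bit is given by the sign of $2T_0(n+b)-T_0(n)-T_0(n+2b)$. By the central limit theorem, we can choose $\Lambda$, independently of $H$, so that this quantity exceeds $4\kappa_0\sqrt\ell$ in absolute value with probability at least $0.99$. By Lemma 3(c), it differs from (6) by at most $4\kappa_0\sqrt\ell$ with probability at least $0.97$.

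Each bit is therefore wrong with probability at most $0.04$. The error sequence is a stationary function of i.i.d. variables, and so it is ergodic. With probability tending to one, fewer than $5\%$ of the bits are wrong, and Bob decodes correctly.

(*Number of Covert Bits*) The rate tends to $(\log2)/(4\Lambda\ell)\ge cH^{-2/3}$. ∎

### C. Converse

In Lemmas 4–6, the input is Jack's traffic and $h$ is large. Servers $1,\dots,h$ form the *first stage*, with output $Z=T_h$ and root map $\xi$. Servers $h+1,\dots,2h$ form the *second stage*, with passage times $G'$ and root map $\xi'$. By Lemma 3(b), $Z$ is a regular input for the second stage.

Let $\mathcal R=\{\xi'(n):n\in\mathbb Z\}$ be the set of second-stage roots. We first show that a short interval is unlikely to meet $\mathcal R$, even on a rare event of the first stage.

**Lemma 4.** *There is a constant $\alpha\in(0,1]$ with the following property. For every $r\ge1$, every interval $B$ of at most $r$ indices, and every event $\mathcal A$ determined by the input and the first stage,*
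$$\mathbb P(\mathcal A,\ B\cap\mathcal R\ne\emptyset)\le C(r/\ell)^\alpha\,\mathbb P(\mathcal A)+C(r/\ell)^2.\tag{7}$$

**Proof.** We may assume $B\subset[0,r]$ and $r\le\ell/4$. Put $t=(\ell/r)^{1/4}$. We discard a bounded number of events, each of probability at most $Ct^{-8}=C(r/\ell)^2$.

(*Reduction to Random Walks*) Let $n_0=\lfloor hv(\lambda)-t\ell\rfloor-1$, which exceeds $\ell$. By Lemma 2, we may assume $\xi'(n_0)<0$. Then any root $k\in[0,\ell]$ equals $\xi'(n)$ for some $n>n_0$. For $k\le k'\le\ell$, optimality and (3) give
$$Z(k')-Z(k)\le G'(k,n)-G'(k',n)\le G'(k,n_0)-G'(k',n_0).\tag{8}$$

Rotate the second-stage service times by $180^\circ$, so that $G'(k,n_0)$ becomes a passage time $\tilde G(0,n_0-k)$. Feed the rotated servers an independent Poisson input of rate $\rho$, where $h(v(\rho)-v(\lambda))=-5t\ell$, and call the output $\tilde T$.

By (5), we may assume that the root of $n_0-\ell$ in this system is nonnegative. The second line of (4) then bounds the right side of (8) by $W(k')-W(k)$, where $W(k)=-\tilde T(n_0-k)$. The walk $W$ has i.i.d. exponential steps of rate $\rho$.

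Let $Z^+$ be the walk of Lemma 3(a), and assume that the comparison in that lemma holds. The walk $W$ is independent of the pair $(\mathcal A,Z^+)$. With $D=W-Z^+$, a root in $[0,r]$ forces
$$D(k')\ge\min_{[0,r]}D\qquad\text{for all }k'\in[r,\ell].\tag{9}$$

(*Survival Probability*) Let $r_j=2^jr$ and $j_*=\lfloor\frac12\log_2(\ell/r)\rfloor\ge1$. Define
$$u_j=\frac{D(r_j)-\min_{[0,r]}D}{\sqrt{r_j}},\qquad w_j=\frac{W(r_{j+1})-W(r_j)-r_j/\lambda}{\sqrt{r_j}}.$$
Define $z_j$ in the same way as $w_j$, using $Z^+$. Then
$$u_{j+1}=(u_j+w_j-z_j)/\sqrt2,\tag{10}$$
and (9) requires $u_j\ge0$ for all $j\le j_*$.

For $j<j_*$, the means of $w_j$ and $z_j$ are $\mathcal O(t\sqrt{r_j/\ell})=\mathcal O(1)$. The terms of
$$\Sigma=u_0+\sum_{j<j_*}(|w_j|+|z_j|)$$
are independent and have a uniformly bounded exponential moment. By Chernoff's bound, we may assume $\Sigma\le C_1j_*$, at a cost of $16^{-j_*}\le C(r/\ell)^2$.

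Put $C_2=20C_1$, and call $j$ *exposed* if $u_j\le C_2$ and $z_j\ge-C_2$. By (10), $\sum_{j<j_*}|u_j|\le4\Sigma$. Hence at least $j_*/2$ indices are exposed.

Now condition only on the input, the first stage, and $Z^+$, and reveal $W$ from left to right. Whether $j$ is exposed is known before $w_j$ is revealed. At an exposed index, $w_j<-2C_2$ makes $u_{j+1}$ negative. By the central limit theorem, this has probability at least a constant $p>0$ for all $j$ beyond a constant $j_0$. The conditional probability of surviving $j_*/2$ exposed indices is therefore at most $(1-p)^{j_*/2-j_0}\le C(r/\ell)^\alpha$. Integrating over $\mathcal A$ proves (7). ∎

Call $k$ a *break* if $\xi(k)\ne\xi(k+1)$. Let $\theta_h$ be the probability that a given index is a break for $h$ servers.

**Lemma 5.** *If $h$ is a power of two, then $\theta_h\le C/\ell$.*

**Proof.** A *cluster* is a maximal interval on which $\xi$ is constant. Its right endpoint is a break. The root map of the two stages together is $\xi\circ\xi'$, so its distinct values correspond to the clusters that meet $\mathcal R$. The expected number of $n\in[0,N]$ with $\xi'(n)<0$ is $o(N)$. Hence $\theta_{2h}$ is at most the density of clusters that meet $\mathcal R$.

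Clusters of size at least $\kappa\ell$ have density at most $1/(\kappa\ell)$. For clusters of size in $[r,2r)$, divide the integers into cells of size $r$. A cell contains the right endpoint of at most one such cluster. If that cluster meets $\mathcal R$, then the cell contains a break and a fixed interval of $3r$ indices meets $\mathcal R$. The first event has probability at most $r\theta_h$. By (7), these clusters have density at most
$$C(r/\ell)^\alpha\theta_h+Cr/\ell^2.$$
Sum over powers of two $r<\kappa\ell$, and take $\kappa$ to be a small constant. For large $h$ this gives $\theta_{2h}\le\theta_h/2+Ch^{-2/3}$. Since $2^{2/3}/2<1$, the sequence $h^{2/3}\theta_h$ is bounded along powers of two. ∎

Next, we identify randomness that remains in $Z$ when the input is known. Let $N$ be a multiple of $\ell$. We add an independent uniform variable on $[0,1]$ to all times. This shift is revealed by column $0$, and it gives the array $\{T_j(n):0\le n\le N,\ 0\le j\le h\}$ a Lebesgue density.

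**Lemma 6.** *There is a $\sigma$-field $\mathcal F$, generated by functions of this array, that determines $\mathbf A$, the left column of the array, a set $\Pi\subset[0,N]$ of pins, the values of $Z$ on $\Pi$, and barriers $\underline z_k\in[-\infty,\infty)$, such that:*

*(a) Given $\mathcal F$, the values $(Z(k))_{k\in[0,N]\setminus\Pi}$ are uniformly distributed on the set where $Z$ is increasing and $Z(k)>\underline z_k$ for all $k\notin\Pi$.*

*(b) The set $\Pi$ contains the multiples of $\ell$ in $[0,N]$. All but at most $h$ of its other elements are breaks.*

**Proof.** (a) For $1\le n\le N$ and $1\le j\le h$, define
$$\hat S_{n,j}=\min\{T_j(n-1),T_{j-1}(n)\}-T_{j-1}(n-1).\tag{11}$$
Map the array to its top row, its right column, and $\hat S$. Solving (11) backwards shows that this map is a bijection from arrays increasing in both indices onto the set where that row and column are increasing and $\hat S>0$. It is triangular with diagonal entries $\pm1$, so it preserves volume.

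The density of the array is $\exp(-\mu\sum S_{n,j})$ times a function of its bottom row and left column. Since $\max\{x,y\}+\min\{x,y\}=x+y$, a telescoping sum gives
$$\sum S_{n,j}=\sum\hat S_{n,j}+T_h(N)-T_h(0)-T_0(N)+T_0(0).$$
Condition on $\hat S$, the right column, and $Z(0)$. On increasing sequences, the conditional density of $Z(1),\dots,Z(N-1)$ then depends on them only through the bottom row and the left column.

By (11), each entry $x$ of the bottom row or left column has a value of the form
$$\min\Big\{c_x,\ \min_{0<k<N}\big(Z(k)-g_{x,k}\big)\Big\},\tag{12}$$
where $c_x$ and $g_{x,k}\in[-\infty,\infty)$ are fixed by the conditioning. Ties have probability zero. Let $\Pi_0$ be the set of $k$ that attain the minimum in (12) for some $x$.

Condition also on $\Pi_0$ and on the values of $Z$ there. This fixes the value $b_x$ of every minimum (12). The remaining coordinates are consistent with the conditioning exactly when $Z$ is increasing and
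$$Z(k)>\underline z_k:=\max_x(b_x+g_{x,k}).$$
On that set the density is constant. Finally, condition on $Z$ at the multiples of $\ell$, and add these indices to $\Pi_0$ to obtain $\Pi$.

(b) The minimizer in (12) is found by following the smaller term in (11). From $(n,j)$, this path moves up if $T_{j+1}(n)<T_j(n+1)$, and it moves right otherwise.

Write $\xi(n,j)$ for the root of packet $n$ after $j$ servers, with $\xi(n,0)=n$. It is nondecreasing in $n$ and nonincreasing in $j$. We claim that, at each of its vertices with $j<h$, the path started at $(i,0)$ satisfies
$$\xi(n,j+1)\le i<\xi(n+1,j).$$
This holds at the start. If the path moves up, (1) gives $\xi(n+1,j+1)=\xi(n+1,j)>i$. If it moves right, (1) gives $\xi(n+1,j+1)=\xi(n,j+1)\le i$. In each case, monotonicity gives the other inequality.

If the last step is from $(k,h-1)$ to $(k,h)$, we obtain $\xi(k)\le i<\xi(k+1)$. Thus every pin produced by the bottom row is a break. The left column produces at most $h$ further pins. ∎

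A *stretch* is the interval between two consecutive pins. By Lemma 6(a), the stretches are independent given $\mathcal F$. The next lemma shows that, away from its ends, a stretch has nearly the density of Poisson traffic, whatever the barriers are.

**Lemma 7.** *Let $[a,b]$ be a stretch, and let $4\delta\le b-a\le\ell$ and $[a',b']\subset[a+\delta,b-\delta]$. Let $f$ be the density of $Z|_{[a',b']}$ given $\mathcal F$. Suppose that $\sqrt{\log(\ell/\delta)}\le t\le c\sqrt\delta$, and that a realization $z$ on $[a,b]$ satisfies*
$$|z(k')-z(k)-(k'-k)/\lambda|\le t\sqrt{k'-k}\qquad\text{whenever }k'-k\ge\delta.\tag{13}$$
*Then*
$$f(z|_{[a',b']})\le e^{Ct^2\log(\ell/\delta)}\cdot\ell^{-1/2}\lambda^{b'-a'}e^{-\lambda(z(b')-z(a'))}.\tag{14}$$

**Proof.** Put $g=b-a$ and $L=z(b)-z(a)$. Without barriers, the interior of the stretch consists of $g-1$ ordered uniform points. Their marginal density on $[a',b']$ is
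$$\pi(z)=\frac{\gamma_{a'-a}(z(a')-z(a))\,\gamma_{b-b'}(z(b)-z(b'))}{\gamma_g(L)}\;\lambda^{b'-a'}e^{-\lambda(z(b')-z(a'))},$$
where $\gamma_n$ is the gamma density with shape $n$ and rate $\lambda$. By Stirling's formula and (13), $\gamma_n\le C/\sqrt n$ and $\gamma_g(L)\ge ce^{-Ct^2}/\sqrt g$. The fraction is therefore at most $Ce^{Ct^2}\sqrt\ell/\delta$.

The ratio $f/\pi$ is proportional to the probability of clearing all the barriers, given the values on $[a',b']$. The remaining points are ordered uniform points in $(z(a),z(a'))$ and $(z(b'),z(b))$. Under affine rescaling, they all rise when $z(a')$ and $z(b')$ rise. Hence $f/\pi$ is nondecreasing in the coordinatewise order. Since $f$ integrates to one,
$$\frac{f(z)}{\pi(z)}\le\frac1{\pi\{z':z'\ge z\text{ on }[a',b']\}}.\tag{15}$$

Let $d(i)=\min\{i,g-i\}$. By (13), $L\ge g/(2\lambda)$ and
$$\frac{z(a+i)-z(a)}L\le\frac ig+\frac{4\lambda t\sqrt{d(i)}}g\qquad\text{when }d(i)\ge\delta.$$
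For the order statistics $U_1<\dots<U_{g-1}$ of uniform points in $[0,1]$, we show in the Appendix that
$$\mathbb P\Big(U_i\ge\frac ig+\frac{4\lambda t\sqrt{d(i)}}g\ \text{ whenever }d(i)\ge\delta\Big)\ge e^{-Ct^2\log(\ell/\delta)}.\tag{16}$$
Together with (15) and the bound on $\pi$, this proves (14). ∎

**Theorem 4.** *Under the model of Section II, for every $H\ge1$,*
$$\limsup_{N\to\infty}\frac{I_N(H)}N\le CH^{-2/3}.\tag{17}$$
*Every $\epsilon$-covert, $\zeta$-reliable code, causal or not, satisfies*
$$(1-\epsilon-\zeta)\log M\le I_N(H)+\log2.\tag{18}$$
*Consequently, $\mathsf C(H)=\Theta(H^{-2/3})$, and the lower and upper limits of $I_N(H)/N$ are both $\Theta(H^{-2/3})$.*

**Proof.** (*Reduction to Mutual Information*) Couple Alice's output with $\mathbf A'\sim\mathbb P_0$ so that they differ with probability at most $\epsilon$. If $\mathbf A'$ is fed to the queues, with output $\mathbf Y'$, then Bob errs with probability at most $\epsilon+\zeta$. Fano's inequality and $I(J;\mathbf Y'|K)\le I(\mathbf A';\mathbf Y')$ give (18). The final assertion follows from (17), (18), and Theorem 3. It remains to prove (17), so let $\mathbf A\sim\mathbb P_0$.

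(*Rounding*) Given arrivals $x$ and an initial departure $y_0$, the departures from one server have density
$$\omega(y|x)=\prod_{n=1}^N\mu e^{-\mu(y_n-\max\{y_{n-1},x_n\})}\,\mathbf 1\{y_n\ge\max\{y_{n-1},x_n\}\}.$$
If $\hat x\le x\le\hat x+\eta$, then $\omega(y|x)\le e^{\mu N\eta}\omega(y|\hat x)$.

Let $\mathcal G$ be side information that includes column $0$ and is independent of $\mathbf A$. Suppose that $\mathcal G$ and a variable $V$ determine such an approximation $\hat x$ to row $j<H$. Suppose also that neither involves the service times of packets $1,\dots,N$ beyond server $j$. Data processing and the chain rule then give
$$I_N(H)\le I(\mathbf A;T_{j+1}\mid\mathcal G)\le I(\mathbf A;V\mid\mathcal G)+\mu N\eta.\tag{19}$$
Taking $j=0$, $\eta=1$, and $V=(\lfloor T_0(n)\rfloor)_{n=1}^N$ gives $I_N(H)\le CN$. We may therefore assume that $H$ is large.

**Construction:** Let $h$ be the largest power of two with $2h+1\le H$. Since $I_N(H)$ is nondecreasing in $N$, we may take $N$ to be a multiple of $\ell$. Let $\mathcal G$ consist of column $0$ and the second-stage service times of packets $1,\dots,N$. We construct a description $V$ of $Z$ on a set containing $\mathcal R\cap[1,N]$.

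Put $\beta=\alpha/10$, and let $\delta_0$ be the least power of two that is at least $\ell^{5\beta}$. For each block $[i\ell,(i+1)\ell]$, define
$$\tau_i=1+\max_{i\ell\le k<k'\le(i+1)\ell}\frac{|Z(k')-Z(k)-(k'-k)/\lambda|}{\sqrt{k'-k}}\Big(\frac{k'-k}\ell\Big)^\beta.$$
An interval of length in $[r,2r)$ is covered by three consecutive intervals of a grid of mesh $r$. Summing over powers of two $r\le\ell$, Lemma 3(b) gives, for $q\ge2/\beta$,
$$\mathbb E\tau_i^q\le C_q+C_q\sum_r(\ell/r)(r/\ell)^{\beta q}\le C_q.\tag{20}$$

Call an index a *mark* if it is a break or a multiple of $\ell$. A block is *good* if $\tau_i\le\ell^\beta$ and all its pins are marks. For each block, record the integer
$$y_i=\big\lfloor(Z(i\ell)-Z(0)-i\ell/\lambda)/\sqrt\ell\big\rfloor$$
by its difference from $y_{i-1}$; here $y_0=0$. Within block $i$, put $\bar Z(k)=Z(k)-Z(0)-k/\lambda-y_i\sqrt\ell$, so that $|\bar Z(k)|\le2\tau_i\sqrt\ell$. The description also contains two kinds of items.

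- A *point* records $k$ and $\lfloor\ell\bar Z(k)\rfloor$. In a block that is not good, every index is recorded as a point. In a good block, we record each element of $\mathcal R$ at distance less than $2\delta_0$ from a pin.
- A *segment* covers the remaining elements of $\mathcal R$ in a stretch $[a,b]$ of a good block, if there are any. Let $\delta\ge\delta_0$ be the largest power of two such that all of them are at distance at least $2\delta$ from $a$ and $b$. Round their convex hull outwards to multiples of $\delta$, obtaining $[a',b']\subset[a+\delta,b-\delta]$. Record $\delta$, $a'$, $b'$, and $\lfloor\bar Z(a')/\sqrt\ell\rfloor$, together with the exact values $Z|_{[a',b']}$.

Let $\Gamma$ denote all the discrete data, let $Z_\Gamma$ denote the exact values on the segments, and put $V=(\Gamma,Z_\Gamma)$.

*Analysis:* (*Reconstruction*) For $1\le n\le N$, the second-stage maximizing path either passes through column $0$ or starts in $\mathcal R\cap[1,N]$. The best value of the first kind is determined by $\mathcal G$. Hence $(V,\mathcal G)$ determines $T_{2h}(n)$ from below to within $1/\ell$. By (19), it suffices to prove $I(\mathbf A;V|\mathcal G)\le CN/\ell+o(N)$.

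(*Information in the Description*) Use a prefix code for $\Gamma$, with length $|\Gamma|$ in nats. It can be chosen to spend at most:

- $C\log(2\tau_i)$ for block $i$, which covers $y_{i+1}-y_i$ and an end marker;
- $C\log(\ell\tau_i)$ for a point in that block;
- $C\log(\tau_i\ell/\delta)$ for a segment with parameter $\delta$ in that block.

Given $(\Gamma,\mathcal G)$, let $Q_\Gamma$ be the reference density under which the segments are independent, each starts uniformly in its recorded interval of length $\sqrt\ell$, and each has i.i.d. exponential gaps of rate $\lambda$.

Given its left column, the first-stage array is independent of $\mathcal G$. So Lemma 6 remains valid given $(\mathcal F,\mathcal G)$. For each possible value of $\Gamma$, the conditional joint density of that value and its segments is at most the conditional density of those segments alone. The latter is a product $f_\Gamma$ over distinct stretches. Since $\mathcal F$ determines $\mathbf A$, the variational bound on mutual information gives
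$$I(\mathbf A;V\mid\mathcal G)\le\mathbb E|\Gamma|+\mathbb E\log\frac{f_\Gamma(Z_\Gamma)}{Q_\Gamma(Z_\Gamma)}.\tag{21}$$

Apply Lemma 7 to each segment with $t=\beta^{-1}\tau_i(\ell/\delta)^\beta$. Condition (13) and the lower bound on $t$ hold by definition. The upper bound holds for large $\ell$, because $t\le\beta^{-1}\ell^{2\beta}$ and $\sqrt\delta\ge\ell^{5\beta/2}$. Thus the total contribution of a segment to (21) is at most
$$C\tau_i^2(\ell/\delta)^{3\beta}.\tag{22}$$

(*Cost of Blocks and Points*) By (20), the block data cost $CN/\ell$ in expectation. So do the points in blocks with $\tau_i>\ell^\beta$. By Lemma 6(b), at most $h$ other blocks fail to be good. They cost $\mathcal O(h\ell\log\ell)$, which does not depend on $N$.

By Lemma 5, marks have density at most $C/\ell$. Apply (7) with $r=1$ and with $\mathcal A$ the event that a mark lies within distance $2\delta_0$ of the given index. The expected number of points in good blocks is at most
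$$CN\big(\delta_0\ell^{-1-\alpha}+\ell^{-2}\big)\le CN\ell^{-1-\alpha/2}.$$
Each costs at most $C\log\ell$, so their total is at most $CN/\ell$.

(*Cost of Segments*) Fix $\delta$, and divide each block into cells of at most $\delta$ indices, using at most $C\ell/\delta$ cells of which all but the last have exactly $\delta$. Call a cell *active* if it meets $\mathcal R$ and lies within distance $4\delta$ of a mark.

By the maximality of $\delta$, each segment with parameter $\delta$ has a root within distance $4\delta$ of a pin. These roots are at distance at least $2\delta$ from all pins, so different segments give different active cells. By (7) and Lemma 5,
$$\sum_B\mathbb P(B\text{ active})\le C\Big(\frac\delta\ell\Big)^\alpha\frac N\ell+C\,\frac N\delta\Big(\frac\delta\ell\Big)^2\le C\,\frac N\delta\Big(\frac\delta\ell\Big)^{1+\alpha}.$$
Write $i(B)$ for the block of the cell $B$. Hölder's inequality and (20), with a large moment, give
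$$\sum_B\mathbb E\big[\tau_{i(B)}^2\mathbf 1\{B\text{ active}\}\big]\le C\,\frac N\delta\Big(\frac\delta\ell\Big)^{1+\alpha/2}.$$
By (22), the expected cost of all segments is at most
$$C\,\frac N\ell\sum_\delta\Big(\frac\delta\ell\Big)^{\alpha/2-3\beta}\le C\,\frac N\ell,$$
since $\delta$ runs over powers of two not exceeding $\ell$ and $\alpha/2-3\beta=\alpha/5>0$.

Adding the costs and using $\ell\ge cH^{2/3}$ proves (17). ∎

## V. Discussion

The assumptions on $p_0$ include the generalized gamma family listed in [3]. They also include lognormal densities and densities of bounded support, such as the uniform density, which the scheme of [3] excludes.

The exponent depends on Alice having to imitate traffic of a fixed rate. Suppose that she could instead choose Poisson traffic of rate $\mu/(\Lambda\sqrt H)$, with $\Lambda$ a large constant. By Lemma 1(a), delays would fluctuate by $\mathcal O(\sqrt H)$, which is small compared with a typical gap. Ordering pairs of gaps as in Theorem 3, with $b=1$ and $m=0$, would then convey order $H^{-1/2}$ nats per second. Imitating a fixed overt source therefore costs a factor of at least order $H^{1/6}$.

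Because (18) does not use causality, it also limits flow linking. Suppose that an observer knows the input timings of $M$ independent flows, each with its own path, and sees the output of a uniformly chosen one. The inputs then act as a shared codebook. For fixed $H$ and large $N$, reliable identification of the flow requires $\log M\le CNH^{-2/3}$.

We have not determined the leading constant, nor shown that $H^{2/3}\mathsf C(H)$ converges. The proofs use identical exponential servers without cross traffic, and they take $N\to\infty$ for each fixed $H$. The achievability scheme uses a key whose length is proportional to that of the message.

## VI. Conclusion

We considered covert timing communication through $H$ identical exponential queues, with an unlimited key, on renewal traffic of fixed rate $\lambda<\mu$ whose gaps have a density and finite moments of all orders. Alice conveys order $H^{-2/3}$ nats per packet by exchanging runs of about $H^{2/3}$ gaps. No covert scheme achieves a higher order, because the mutual information per packet between the input and the output of the path is itself $\Theta(H^{-2/3})$.

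## Appendix

**Proof of (5).** We follow [12], and we may assume that $h$ is large. By shift invariance, it suffices to bound $\mathbb P(\xi^\rho(n)\ge1)$ for $1\le n\le hv(\rho)-t\ell+1$, and $\mathbb P(\xi^\rho(n)\le0)$ for $n\ge hv(\rho)+t\ell-1$.

The time $T_h^\rho(n)$ is the larger of two terms. The first is the best value of a path starting at an index in $[1,n]$, and it is increasing in the first $n$ gaps. The second is the best value of a path through column $0$, and it is increasing in the sojourn times of packet $0$. We have $\xi^\rho(n)\ge1$ exactly when the first term is larger.

For $w,z\in(0,\mu)$, rescale these gaps to have rate $w$ and these sojourn times to have rate $\mu-z$. Call the resulting departure time $T^{w,z}$. Changing the measure of the gaps from rate $w$ to rate $z$ and using Lemma 1(a), we obtain
$$\mathbb Ee^{(w-z)T^{w,z}}=\Big(\frac wz\Big)^n\Big(\frac{\mu-z}{\mu-w}\Big)^h=e^{\Phi(w)-\Phi(z)},$$
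where $\Phi(z)=n\log z-h\log(\mu-z)$. Note that $\Phi''(z)=(hv(z)-n)/z^2$. Let $\sigma=c_1t/\sqrt\ell$, with $c_1$ a small constant.

For the first probability, take $w=\rho-\sigma$. On the event $\xi^\rho(n)\ge1$, monotonicity gives $T^{w,w-\sigma}=T^{w,w+\sigma}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\xi^\rho(n)\ge1)\le\mathbb Ee^{\frac\sigma2(T^{w,w-\sigma}-T^{w,w+\sigma})}\le e^{\frac12[2\Phi(w)-\Phi(w-\sigma)-\Phi(w+\sigma)]}.$$
Since $\Phi''\ge ct\ell$ on $[w-\sigma,w+\sigma]$, this is at most $e^{-ct^3}$.

For the second probability, take $w=\rho+\sigma$. On the event $\xi^\rho(n)\le0$, we have $T^{w+\sigma,w}=T^{w-\sigma,w}$. The same argument gives the bound $e^{\frac12[\Phi(w+\sigma)+\Phi(w-\sigma)-2\Phi(w)]}$. Here $\Phi''\le-ct\ell$ on $[w-\sigma,w+\sigma]$, so this is also at most $e^{-ct^3}$. ∎

**Proof of (16).** Write $U_i=E_i/E_g$, where the $E_i$ are partial sums of unit exponential variables. Apply Kolmogorov's inequality at each dyadic scale between $\delta$ and $g$, from both ends. There are $\mathcal O(\log(g/\delta))=\mathcal O(t^2)$ scales. Hence, for a large constant $C_3$, with probability at least $1/2$,
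$$|U_i-i/g|\le C_3t\sqrt{d(i)}/g\qquad\text{whenever }d(i)\ge\delta.\tag{23}$$
Since $t\le c\sqrt\delta$ with $c$ small, (23) also gives $\min\{U_i,1-U_i\}\ge d(i)/(2g)$ for these $i$.

For $u\in[0,1]$, put $\bar u=\min\{u,1-u\}$ and
$$\phi(u)=\frac{C_4t}{\sqrt g}\min\Big\{\sqrt{\bar u},\ \bar u\sqrt{2g/\delta}\Big\},\qquad C_4=\sqrt2\,(C_3+4\lambda).$$
We have $|\phi'|\le C_4t\sqrt{2/\delta}\le1/2$, so $u\mapsto u+\phi(u)$ is an increasing bijection of $[0,1]$. On the event (23), the points $U_i+\phi(U_i)$ satisfy all the inequalities in (16).

The relative entropy of the transformed points with respect to the original points is
$$-(g-1)\int_0^1\log(1+\phi')\,du\le g\int_0^1(\phi')^2\,du\le Ct^2\log(g/\delta),$$
where we used $\int_0^1\phi'=0$ and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$.

Let $P$ be the probability in (16). The same event has probability at least $1/2$ under the transformed law, so data processing gives
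$$\tfrac12\log(1/P)\le Ct^2\log(g/\delta)+\log2.$$
Since $4\delta\le g\le\ell$, this proves (16). ∎
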